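# Equilibria and periodic orbits of eventually condensing projected dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected dynamical system of a field that is Lipschitz on bounded subsets of a closed convex set in a Hilbert space. We assume that its time-$t$ maps are condensing self-maps of a bounded closed convex set $C$ for all $t$ in some interval. Under a standard boundary condition, it suffices that one of these maps be a strict set contraction for the Kuratowski or Hausdorff measure. We prove that either the associated variational inequality has a solution in $C$, or the set of $t$-periodic points has dimension growing at least linearly in $t$ and the topological entropy is infinite. Two solvability theorems without monotonicity follow.

*2020 Mathematics Subject Classification.* 34A60, 34C25, 37B40, 47H08, 47H10, 47J20.

*Key words and phrases.* Variational inequality, projected dynamical system, condensing mapping, periodic orbit, topological entropy.

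## 1. Introduction

Many constrained equilibrium problems of economics and mechanics take the form of a variational inequality. To such an inequality one attaches a projected dynamical system (PDS), whose stationary points are its solutions [5]. In an infinite dimensional Hilbert space, the search for stationary points and cycles of a PDS usually rests on monotonicity or on compactness.

Cojocaru [3] obtained periodic orbits under monotonicity and asked whether this assumption can be avoided. Following work of Isac [9], García-Falset and Muñíz-Pérez gave an answer in [7, Theorem 5.2]. If the field is Lipschitz on bounded sets and satisfies a sign condition on a sphere, and if a time map $Q^T$ is condensing, then $Q^T$ has a fixed point. This produces a single point. It does not say whether the point is stationary, or whether the variational inequality is solvable.

In this paper we replace that conclusion by an alternative (Theorem 5.1). Either the variational inequality has a solution, or there are uncountably many nonconstant orbits of every large period $t$. In the second case the $t$-periodic points form a set whose dimension grows at least linearly in $t$, and the entropy is infinite. Thus finite entropy forces an equilibrium. The sign condition is weakened to the return of a convex set into itself.

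For these conclusions the time maps must be condensing on some interval of times. In the setting of [7], this holds as soon as one $Q^T$ is a $k$-set contraction, $k<1$, for the Kuratowski or Hausdorff measure. For a map that is merely condensing at an isolated time, we obtain only the fixed point.

The main tool is a fixed point theory for mappings with condensing iterates, valid in any Banach space. It combines a strategy of Steinlein [15] with a new counting argument; see Remark 3.7. In Section 6 we verify the entropy condition for two classes of systems.

## 2. Preliminaries

Let $H$ be a real Hilbert space, $D\subseteq H$ a nonempty closed convex set and $f:D\to H$ a mapping. The problem $VI(f,D)$ asks for $x\in D$ such that $\langle f(x),y-x\rangle\ge0$ for all $y\in D$. Equivalently, $-f(x)$ belongs to the normal cone
$$N_D(x)=\{\xi\in H:\langle\xi,y-x\rangle\le0\text{ for all }y\in D\}.$$
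The trajectories of the PDS are the strong solutions of
$$u'(t)+N_D(u(t))\ni-f(u(t)),\qquad u(0)=x\in D,\tag{2.1}$$
that is, the locally absolutely continuous $D$-valued functions satisfying the inclusion almost everywhere. The constant trajectories are exactly the solutions of $VI(f,D)$.

We write $B_r(z)$ and $S_r(z)$ for closed balls and spheres. A measure of noncompactness $\Phi$ on a Banach space $X$ is understood as in [7, Definition 2.7]. In particular, $\Phi$ is monotone, homogeneous and subadditive, it vanishes exactly on relatively compact sets, and $\Phi(\overline{\rm co}\,B)=\Phi(B)$. The Kuratowski and Hausdorff measures $\alpha,\beta$ satisfy $\beta\le\alpha\le2\beta$.

A continuous mapping $F$ is *$\Phi$-condensing* if $\Phi(F(B))<\Phi(B)$ for all bounded $B$ with $\Phi(B)>0$. It is a *$\Phi$-$k$-set contraction* if $\Phi(F(B))\le k\Phi(B)$ for all bounded $B$. Compositions of $\Phi$-condensing self-maps of a bounded closed set are $\Phi$-condensing.

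**Theorem 2.1** (Sadovskii [14]). *A $\Phi$-condensing self-map of a nonempty bounded closed convex set has a fixed point.*

Let $(Q^t)$ be a semiflow and $A$ a compact invariant set. A subset of $A$ is *$(t,\varepsilon)$-separated* if $\max_{0\le s\le t}\|Q^sx-Q^sy\|>\varepsilon$ for any two distinct points $x,y$ of it. If $s(t,\varepsilon)$ is the largest size of such a subset, the *topological entropy* is
$$h(A)=\sup_{\varepsilon>0}\ \limsup_{t\to\infty}\frac{\log s(t,\varepsilon)}{t}.$$
For a mapping $g$, the same definitions are used with integer times.

By $\dim$ we mean covering dimension. We use two facts about compact metric spaces [6]. A countable union of closed sets of dimension at most $d$ has dimension at most $d$. In a space of dimension at most $d$, each open cover has a finite closed refinement in which no point lies in more than $d+1$ members.

The *clique complex* of a graph has as simplices the sets of pairwise adjacent vertices.

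**Theorem 2.2** (Meshulam; see [10, Theorem 3.1]). *If every $2k+2$ vertices of a finite graph have a common neighbour, then its clique complex is $k$-connected.*

The next fact on the Leray–Schauder degree is classical, and underlies the mod $p$ theorem (see [16, 18]). We include its proof.

**Lemma 2.3.** *Let $p$ be a prime and $\sigma$ a linear isometry of a Banach space $E$ with $\sigma^p=I$. Let $U$ be a bounded open $\sigma$-invariant set whose closure contains no fixed point of $\sigma$. If $G:\overline U\to E$ is compact, commutes with $\sigma$ and has no fixed point on $\partial U$, then $p$ divides $\deg(I-G,U,0)$.*

*Proof.* The average $\frac1p\sum_j\sigma^{-j}G_1\sigma^j$ of a uniform approximation $G_1$ of $G$ is equivariant and approximates $G$ equally well. Apply this first to a finite dimensional approximation and then to a polynomial one. It remains to consider the Brouwer degree on $U\cap V$ of an equivariant polynomial map $F:V\to V$, where $V$ is a finite dimensional invariant subspace.

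Each orbit in $\overline U\cap V$ has $p$ points. By interpolation and averaging, an equivariant polynomial map can take any prescribed value at a given point of this set. By compactness, finitely many such maps $F_1,\dots,F_s$ have values spanning $V$ at every point of $\overline U\cap V$. By the parametric Sard theorem, $0$ is a regular value of $F+\sum\mu_jF_j$ on $U\cap V$ for some arbitrarily small $\mu$. The zeros of this map fall into orbits of $p$ points, and the Jacobian determinant is constant on each orbit. ∎

## 3. Fixed point theory for mappings with condensing iterates

In this section $Y$ is a subset of a Banach space $X$, the mapping $g:Y\to Y$ is continuous, and $C\subseteq Y$ is nonempty, bounded, closed and convex. Until Theorem 3.6 we assume that, for some integer $N\ge1$,
$$g^\ell(C)\subseteq C\ \text{ and }\ g^\ell|_C\text{ is $\Phi-condensing, for every }\ell\ge N.\tag{3.1}$$

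We fix a prime $p\ge N$ and put $P=\{x\in C:g^px=x\}$. This set is nonempty by Theorem 2.1. It is compact because it is closed and $g^p(P)=P$. For $x\in P$ we have $gx=g^{p+1}x\in C$, so $g$ generates an action of $\mathbb Z_p$ on $P$.

Let $\Sigma$ be the simplicial complex formed by the nonempty sets $J\subseteq\mathbb Z_p$ whose distinct elements are at cyclic distance at least $N$. For $i\in J$, let $i^-$ be the cyclic predecessor of $i$ in $J$, and let $\ell_i\in[N,p]$ be the number of steps from $i^-$ to $i$. If $J=\{i\}$, then $i^-=i$ and $\ell_i=p$. A family $(B_i)_{i\in J}$ of subsets of $C$ is *$J$-recurrent* if
$$B_i\subseteq\overline{\rm co}\,g^{\ell_i}(B_{i^-})\qquad(i\in J).$$
Let $K_{J,i}$ be the union of the $i$-th members of all $J$-recurrent families.

**Lemma 3.1.** *The sets $K_{J,i}$ are compact and convex, contain $P$, and satisfy*
$$K_{J,i}=\overline{\rm co}\,g^{\ell_i}(K_{J,i^-}),\qquad K_{J+1,i+1}=K_{J,i}.$$
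*Moreover, $K_{J',i}\subseteq K_{J,i}$ whenever $i\in J'\subseteq J$.*

*Proof.* The constant family $P$ is $J$-recurrent, and so is $(K_{J,i})$. The larger family $(\overline{\rm co}\,g^{\ell_i}(K_{J,i^-}))$ is then $J$-recurrent too, which gives the first identity. The second holds because the definition involves only the gaps of $J$.

Choose $i$ maximizing $\Phi(K_{J,i})$. If the maximum were positive, the first identity and (3.1) would give $\Phi(K_{J,i})<\Phi(K_{J,i^-})$. Hence all these sets are compact.

Finally, let $J'\subseteq J$. For $i\in J$, let $j$ be the last element of $J'$ at or before $i$, let $d$ be the number of steps from $j$ to $i$, and put $B_i=g^d(K_{J',j})$. Since $d=0$ or $d\ge N$, we have $B_i\subseteq C$. This family is $J$-recurrent, and $B_i=K_{J',i}$ for $i\in J'$. ∎

Give $X^p$ the maximum norm, and put $(\sigma x)_i=x_{i+1}$ for $i\in\mathbb Z_p$. For $u\in P$ write $\hat u=(g^iu)_{i\in\mathbb Z_p}$, and for $F\subseteq P$ write $\hat F=\{\hat u:u\in F\}$. Then $\sigma\hat u=\widehat{gu}$. We also denote by $\sigma$ the map of the polyhedron $|\Sigma|$ induced by $i\mapsto i-1$.

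**Lemma 3.2.** *There is a continuous mapping $\Psi:|\Sigma|\times X^p\to X^p$ with relatively compact range such that $\Psi(\sigma w,\sigma x)=\sigma\Psi(w,x)$ and, for every $w$, the fixed point set of $\Psi(w,\cdot)$ is exactly $\hat P$.*

*Proof.* By [4], each nonempty compact convex subset of $X$ is a retract of $X$. Choose one retraction for each such set, and let $\pi_{J,i}$ be the one chosen for $K_{J,i}$.

Let $(w_J)_{J\in\Sigma}$ be the coordinates of $w\in|\Sigma|$ in the barycentric subdivision. They are continuous and nonnegative, and they sum to $1$. The simplices with $w_J>0$ form a chain $J_1\supsetneq\dots\supsetneq J_k$. Put $a_i=\sum_{J\ni i}w_J$, so that $a_i=0$ outside $J_1$ and $a_i=1$ on $J_k$. Consider the cyclic system
$$y_i=(1-a_i)\,g(y_{i-1})+\sum_{J\ni i}w_J\,\pi_{J,i}(x_i),\qquad i\in\mathbb Z_p.\tag{3.2}$$

At an index $j$ with $a_j=1$, this prescribes $y_j\in C$. The remaining $y_i$ are then found in succession. Indeed, if $i\notin J_1$, then $y_i=g(y_{i-1})\in Y$. If $i\in J_1$, then $g(y_{i-1})$ is the image, under an iterate of order at least $N$, of the point of $C$ found at the preceding index of $J_1$. Hence $y_i\in C$. So (3.2) has a unique solution in $Y^p$, and we define
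$$\Psi(w,x)_i=g(y_{i-1}).$$

The finitely many closed sets $\{a_j=1\}$ cover $|\Sigma|$. On each of them the solution depends continuously on $w$ and on the points $\pi_{J,i}(x_i)$, which range over compact sets. Thus $\Psi$ is continuous with relatively compact range. Equivariance follows from uniqueness, since $(\sigma w)_J=w_{J+1}$ and $\pi_{J+1,i+1}=\pi_{J,i}$.

If $x\in\hat P$, then $y=x$ solves (3.2), so $\Psi(w,x)=x$. Conversely, suppose that $\Psi(w,x)=x$. Then
$$x_i=g(y_{i-1}),\qquad y_i=x_i+\sum_{l:\ i\in J_l}w_{J_l}\bigl(\pi_{J_l,i}(x_i)-x_i\bigr).\tag{3.3}$$
We prove by induction on $l$ that $x_i\in K_{J_l,i}$ for all $i\in J_l$.

Assume this for the indices smaller than $l$, so that their terms in (3.3) vanish. Then $y_i=x_i$ for $i\notin J_l$. Therefore $x_i=g^{\ell_i}(y_{i^-})$ for $i\in J_l$, with predecessors and gaps taken in $J_l$. By (3.3) and the inclusions of Lemma 3.1, $y_i$ lies in the convex hull of $\{x_i\}\cup K_{J_l,i}$ for $i\in J_l$. It follows that the family $(K_{J_l,i}\cup\{y_i\})_{i\in J_l}$ is $J_l$-recurrent. Hence $y_i\in K_{J_l,i}$ for every $i\in J_l$, and so $x_i=g^{\ell_i}(y_{i^-})\in K_{J_l,i}$. This completes the induction.

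Now (3.3) gives $y=x$ and $x_i=g(x_{i-1})$ for all $i$. Since some $x_j$ belongs to $C$, we conclude that $x\in\hat P$. ∎

**Definition 3.3.** A *free cover* of $P$ is a finite family $(F_{\nu,i})$, $i\in\mathbb Z_p$, of closed sets covering $P$, such that $g(F_{\nu,i})=F_{\nu,i+1}$ and $F_{\nu,i}\cap F_{\nu,j}=\emptyset$ for $i\ne j$. Its *order* is the largest number of members containing one point.

**Proposition 3.4.** *Every free cover of $P$ has order greater than $p/(4N)$.*

*Proof.* Suppose that a free cover has order $q\le p/(4N)$. The complex $\Sigma$ is the clique complex of a graph in which each vertex fails to be adjacent to at most $2N-1$ vertices, itself included. Since $2q(2N-1)<p$, any $2q$ vertices have a common neighbour. By Theorem 2.2, $|\Sigma|$ is $(q-1)$-connected.

Let $\mathcal N$ be the nerve of the cover. It has dimension at most $q-1$. The map $\sigma:(\nu,i)\mapsto(\nu,i+1)$ permutes its simplices freely, because the vertices of a simplex have distinct indices $\nu$. Extending over one simplex in each orbit, skeleton by skeleton, we obtain an equivariant map $\chi:|\mathcal N|\to|\Sigma|$. The dimension and connectivity bounds also imply that $\chi$ is homotopic to a constant $w^0$.

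By compactness, there is $\rho>0$ such that any of the sets $\hat F_{\nu,i}$ whose open $\rho$-neighbourhoods have a common point also have a common point themselves. Put
$$U=\{x\in X^p:\operatorname{dist}(x,\hat P)<\rho/2\}.$$
After normalization, the functions $\max\{0,\rho-\operatorname{dist}(x,\hat F_{\nu,i})\}$ define an equivariant map $\lambda:\overline U\to|\mathcal N|$. In particular, $\sigma$ has no fixed point in $\overline U$.

The mapping $G(x)=\Psi(\chi(\lambda(x)),x)$ is compact and equivariant. The homotopy from $\chi$ to $w^0$ gives a compact homotopy from $G$ to $\Psi(w^0,\cdot)$. By Lemma 3.2, its fixed points are always those of $\hat P\subset U$. Homotopy invariance and excision give, for a large open ball $\Omega$ centred at $0$,
$$\deg(I-G,U,0)=\deg(I-\Psi(w^0,\cdot),\Omega,0)=1.$$
This contradicts Lemma 2.3. ∎

**Proposition 3.5.** *Suppose that $\|gx-x\|\ge\delta>0$ on $P$, and that $P$ is covered by $m$ balls of radius $\delta/4$. Then the following hold.*

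(i) $\dim P>p/(4N)-1$.

(ii) *Let $n$ be an integer with $1\le n\le p/(16N)$, and put*
$$\kappa=\frac{\delta}{16\,e\,m^2}\Bigl(\frac np\Bigr)^{3/2}.$$
*For every $\varepsilon>0$, the set $P$ contains a $(p,\varepsilon)$-separated set with at least $(\kappa/\varepsilon)^n$ points.*

*Proof.* (i) Let $d=\dim P$ be finite. The action is free, so $P\to P/\mathbb Z_p$ is a covering map. The quotient is a finite union of closed sets homeomorphic to closed subsets of $P$, and hence has dimension at most $d$. Cover it by finitely many small closed sets, with at most $d+1$ of them containing any point. Their lifts form a free cover of order at most $d+1$, and Proposition 3.4 applies.

(ii) Let $v_1,\dots,v_m$ be the centres of the balls, and put $\psi_l(x)=\|x-v_l\|$. These functions are $1$-Lipschitz. For each $x\in P$, some $l$ satisfies $|\psi_l(gx)-\psi_l(x)|\ge\delta/2$.

Let $\zeta=\exp(2\pi\sqrt{-1}/p)$. For $\nu=(l,k)$, with $1\le l\le m$ and $1\le k\le p-1$, define
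$$c_\nu(x)=p^{-1/2}\sum_{j=0}^{p-1}\zeta^{-jk}\psi_l(g^jx),\qquad\text{so that}\qquad c_\nu(gx)=\zeta^kc_\nu(x).$$
Parseval's identity yields
$$4\sum_\nu|c_\nu(x)|^2\ge\sum_{l,j}|\psi_l(g^{j+1}x)-\psi_l(g^jx)|^2\ge p\delta^2/4.$$
Thus, with $b=\delta/(8\sqrt m)$,
$$\max_\nu|c_\nu(x)|\ge2b\qquad(x\in P).\tag{3.4}$$
Writing $d_p(x,y)=\max_j\|g^jx-g^jy\|$, the same identity gives
$$\sum_\nu|c_\nu(x)-c_\nu(y)|^2\le mp\,d_p(x,y)^2.\tag{3.5}$$

Let $u_1,\dots,u_R$ be a maximal $(p,\varepsilon)$-separated subset of $P$, and suppose that $R<(\kappa/\varepsilon)^n$. Put $\eta=\varepsilon\sqrt{mp/n}$. Choose thresholds $\theta_\nu$ independently and uniformly in $[b,2b]$. For a fixed $s$, the probability that at least $n$ indices satisfy $\bigl|\theta_\nu-|c_\nu(u_s)|\bigr|\le\eta$ is at most
$$\binom{mp}{n}\Bigl(\frac{2\eta}b\Bigr)^n\le\Bigl(\frac{2e\,mp\,\eta}{nb}\Bigr)^n=\Bigl(\frac\varepsilon\kappa\Bigr)^n.$$
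We can therefore fix the thresholds so that, for every $s$, at most $n-1$ indices have this property.

Each $x\in P$ satisfies $d_p(x,u_s)\le\varepsilon$ for some $s$. By (3.5), at most $n-1$ indices satisfy $|c_\nu(x)-c_\nu(u_s)|>\eta$. Consequently,
$$\#\{\nu:|c_\nu(x)|=\theta_\nu\}\le2n-2\qquad(x\in P).\tag{3.6}$$

Order the indices linearly, and set
$$E_\nu=\{x\in P:|c_\nu(x)|\ge\theta_\nu,\ \ |c_\mu(x)|\le\theta_\mu\text{ for all }\mu<\nu\}.$$
These sets are closed and $g$-invariant, and they cover $P$ by (3.4). If $x\in E_\mu\cap E_\nu$ with $\mu<\nu$, then $|c_\mu(x)|=\theta_\mu$. So, by (3.6), no point lies in more than $2n-1$ of them.

Split $E_\nu$, where $\nu=(l,k)$, into the $2p$ closed pieces on which $\arg c_\nu\in[j\pi/p,(j+1)\pi/p]$, $j\in\mathbb Z_{2p}$. A point lies in at most two pieces, and $g$ maps piece $j$ onto piece $j+2k$. The $p$ even pieces are pairwise disjoint and are permuted cyclically by $g$. The same is true of the odd pieces. We have obtained a free cover of order at most $4n-2<p/(4N)$, contrary to Proposition 3.4. ∎

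**Theorem 3.6.** *Suppose that $g^a$ and $g^b$ are $\Phi$-condensing self-maps of $C$ for two coprime positive integers $a,b$. Then the closure $A$ of the set of periodic points of $g$ in $C$ is compact and invariant. If $h(A)<\infty$, then $g$ has a fixed point in $C$.*

*Proof.* Condition (3.1) holds with $N=ab$. A periodic orbit that meets $C$ therefore lies in $C$, and $g^N$ maps the union of these orbits onto itself. Hence $A$ is compact and invariant.

If $g$ has no fixed point in $C$, put $\delta=\min_A\|gx-x\|>0$ and cover $A$ by $m$ balls of radius $\delta/4$. For each prime $p\ge16N$, apply Proposition 3.5(ii) with $n=\lfloor p/(16N)\rfloor\ge p/(32N)$. We get $\kappa>0$, independent of $p$, such that $h(A)\ge(32N)^{-1}\log(\kappa/\varepsilon)$ for all $\varepsilon<\kappa$. Thus $h(A)=\infty$. ∎

**Remark 3.7.** For mappings with a compact iterate, the idea of obtaining a fixed point from a genus estimate for $\operatorname{Fix}(g^p)$ and a mod $p$ argument is due to Steinlein [15]; see the survey [16]. Proposition 3.4 carries out that idea for condensing iterates, using a cyclic form of Sadovskii's ultimate range.

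To our knowledge, Proposition 3.5(ii) and the entropy criterion for condensing iterates are new. The use of random thresholds is borrowed from the comparison of mean dimension with metric mean dimension in [11]. Here they are applied to moduli of Fourier coefficients, which keeps the cover invariant. The growth of the $\mathbb Z_p$-index of periodic sets is also studied in [17].

The asymptotic fixed point theorems of [8, 12, 13] ask for more structure of $g$ itself, such as a set contraction property or smoothness near an attractor. Above, $g$ is only continuous. Cauty [1] has published a Lefschetz–Hopf theorem for mappings with a compact iterate. We do not use it, and the time maps considered below need not be compact (Example 5.4).

## 4. Existence

We shall use the two conditions of [7, Theorem 4.2]:

**(F1)** $f$ is Lipschitz on bounded subsets of $D$.

**(F2)** There are $z\in D$ and $r>0$ such that $\langle f(x),x-z\rangle\ge0$ for all $x\in D\cap S_r(z)$.

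Let $D_\infty$ be the set of $x\in D$ for which (2.1) has a strong solution on $[0,\infty)$. The following facts are essentially contained in [7].

**Proposition 4.1.** *Under (F1), solutions are unique, and $Q^tx=u(t)$ defines a jointly continuous semiflow on $D_\infty$. If (F2) also holds, then $C=D\cap B_r(z)$ is contained in $D_\infty$ and $Q^t(C)\subseteq C$ for all $t\ge0$. Moreover, $Q^t|_C$ is $e^{Lt}$-Lipschitz, where $L$ is a Lipschitz constant of $f|_C$.*

*Proof.* The monotonicity of $N_D$ and Gronwall's inequality give
$$\|u(t)-v(t)\|\le e^{Lt}\|u(0)-v(0)\|\tag{4.1}$$
as long as two solutions stay in a set on which $f$ is $L$-Lipschitz. Applied on a bounded neighbourhood of a trajectory segment, this gives uniqueness and joint continuity.

Assume (F2), and let $\pi$ be the radial projection onto $B_r(z)$. It maps $D$ into $C$, so $f\circ\pi$ is Lipschitz on $D$. By [7, Theorem 4.1], the problem with this field has a global solution $u$. Where $\|u-z\|>r$, the vector $u-z$ is a positive multiple of $\pi u-z$. There we have, almost everywhere and for some $\xi\in N_D(u)$,
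$$\tfrac12\tfrac d{dt}\|u-z\|^2=-\langle\xi,u-z\rangle-\langle f(\pi u),u-z\rangle\le0.$$
A solution starting in $C$ thus stays in $C$ and solves (2.1). The last assertion follows from (4.1). ∎

## 5. Periodic orbits

Given $C\subseteq D_\infty$, put
$$P_t=\{x\in C:Q^tx=x\},\qquad A=\overline{\bigcup_{t>0}P_t}.$$

**Theorem 5.1.** *Assume (F1), and let $C\subseteq D_\infty$ be nonempty, bounded, closed and convex. Let $\Theta$ be the set of $t>0$ for which $Q^t$ is a $\Phi$-condensing self-map of $C$. Then $P_t$ is nonempty and compact for every $t\in\Theta$.*

*Suppose that $\Theta$ contains a nondegenerate interval. Then it contains a half-line $[T,\infty)$, the set $A$ is compact and invariant, and at least one of the following holds.*

(a) *$VI(f,D)$ has a solution in $C$.*

(b) *Every periodic orbit in $C$ is nonconstant, and*
$$\dim P_t\ge\frac t{4T}-1\qquad(t\ge T).\tag{5.1}$$
*Moreover, there is $\kappa>0$ such that, for all $t\ge32T$ and $\varepsilon>0$, the set $P_t$ contains a $(t,\varepsilon)$-separated set with at least*
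$$(\kappa/\varepsilon)^{\lfloor t/(32T)\rfloor}\tag{5.2}$$
*points. In particular, $h(A)=\infty$, and there are uncountably many distinct $t$-periodic orbits for every $t>8T$.*

*Proof.* The first assertion follows from Theorem 2.1 and the identity $Q^t(P_t)=P_t$. The set $\Theta$ is closed under addition. If it contains $[a,b]$ with $a<b$, then it contains the intervals $[na,nb]$, which overlap for large $n$. So it contains some $[T,\infty)$.

A periodic orbit that meets $C$ then lies in $C$, and every $Q^s$ maps the union of these orbits onto itself. Since $Q^T$ is condensing, $A$ is compact. It is invariant by continuity.

Suppose that (a) fails. We claim that there is $\tau_0\in(0,T/2]$ such that $Q^\tau$ has no fixed point in $A$ for $0<\tau\le2\tau_0$. Otherwise there would be $\tau_j\to0$ and $x_j\to x\in A$ with $Q^{\tau_j}x_j=x_j$. Passing to the limit in $Q^{\lfloor s/\tau_j\rfloor\tau_j}x_j=x_j$ would give $Q^sx=x$ for every $s\ge0$, which is (a).

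Let $t\ge T$, and let $p$ be a prime with $\tau=t/p\le2\tau_0$. The mapping $g=Q^\tau$ on $Y=D_\infty$ satisfies (3.1) with $N=\lceil T/\tau\rceil\le p$. The corresponding set $P$ is $P_t$, and $g$ has no fixed point in it. Proposition 3.5(i) gives
$$\dim P_t>\frac{p}{4\lceil Tp/t\rceil}-1.$$
Letting $p\to\infty$ proves (5.1).

To prove (5.2), put
$$\delta=\min\{\|Q^\tau x-x\|:x\in A,\ \tau_0\le\tau\le2\tau_0\}>0,$$
and cover $A$ by $m$ balls of radius $\delta/4$. Given $t\ge32T$, Bertrand's postulate provides a prime $p$ with $t/(2\tau_0)\le p\le t/\tau_0$. Then $\tau=t/p$ lies in $[\tau_0,2\tau_0]$, and $N=\lceil T/\tau\rceil\le2T/\tau$. The integer $n=\lfloor t/(32T)\rfloor$ therefore satisfies
$$1\le n\le\frac p{16N},\qquad \frac np\ge\frac{\tau_0}{64T}.$$
Proposition 3.5(ii) yields (5.2) with
$$\kappa=\frac{\delta}{16\,e\,m^2}\Bigl(\frac{\tau_0}{64T}\Bigr)^{3/2},$$
which depends neither on $t$ nor on $\varepsilon$.

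It follows that $h(A)\ge(32T)^{-1}\log(\kappa/\varepsilon)$ for all $\varepsilon<\kappa$, so $h(A)=\infty$. Finally, if $t>8T$, then $\dim P_t\ge2$. Hence $P_t$ is not a countable union of circles. ∎

**Corollary 5.2.** *Assume (F1) and (F2), and let $C=D\cap B_r(z)$. Suppose that, for one $T_0>0$, the mapping $Q^{T_0}|_C$ is an $\alpha$-$k$-set contraction or a $\beta$-$k$-set contraction with $k<1$. Then the alternative of Theorem 5.1 holds. In particular, $VI(f,D)$ has a solution in $C$ if $h(A)<\infty$, or if $\liminf_{t\to\infty}t^{-1}\dim P_t=0$.*

*Proof.* By Proposition 4.1 and the inequalities $\beta\le\alpha\le2\beta$,
$$\alpha(Q^t(B))\le2e^{LT_0}k^{\lfloor t/T_0\rfloor}\alpha(B)\qquad(B\subseteq C).$$
Hence $Q^t|_C$ is $\alpha$-condensing for all large $t$. ∎

**Remark 5.3.** By Proposition 4.1, the first assertion of Theorem 5.1 contains [7, Theorem 5.2]. The theorem needs neither (F2) nor the invariance of $C$ for short times.

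If $Q^t$ is a condensing self-map of $C$ for all small $t>0$, an equilibrium is obtained by the classical device of letting the period tend to zero. The next example shows that this device is not available under our hypotheses. We do not decide here whether (a) can fail for a PDS satisfying them.

**Example 5.4.** Let $H=\mathbb R\times\ell^2$, $D=[0,1]\times\ell^2$ and
$$f(v,w)=\bigl(v,\ (1-3v+\|w\|^2)w\bigr).$$
Conditions (F1) and (F2) hold with $z=0$ and $r=2$, and $v(t)=e^{-t}v(0)$. Since $w\mapsto\|w\|^2w$ is monotone, two solutions starting in a bounded set satisfy
$$\|w_1(t)-w_2(t)\|\le e^{3-t}\|w_1(0)-w_2(0)\|+M_t|v_1(0)-v_2(0)|$$
for some constant $M_t$. So $Q^t$ is an $\alpha$-$e^{3-t}$-set contraction for $t>3$.

On the other hand, $Q^t$ maps $\{1\}\times B_\varepsilon(0)$ onto $\{e^{-t}\}\times B_{\varepsilon'}(0)$, where $\varepsilon'/\varepsilon\to\exp(3-3e^{-t}-t)$ as $\varepsilon\to0$. Thus no $Q^t$ is compact. For small $t>0$ the limit exceeds $1$, so $Q^t$ is not condensing for any $\Phi$.

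## 6. Solvability of the variational inequality

We now give two situations in which alternative (b) is impossible. Throughout, (F1) and (F2) hold and $C=D\cap B_r(z)$. The covering arguments are of the kind commonly used to bound the dimension of attractors (see [2]).

**Lemma 6.1.** *Let $A$ be compact and invariant. Suppose that there are $s,\varepsilon_0>0$ and an integer $R$ with the following property: if $0<\varepsilon\le\varepsilon_0$ and $B\subseteq A$ has diameter at most $\varepsilon$, then $Q^s(B)$ is a union of at most $R$ sets of diameter at most $\varepsilon$. Then $h(A)\le s^{-1}\log R$.*

*Proof.* Given $\varepsilon>0$, choose $\varepsilon'\le\varepsilon_0$ so that points of $A$ at distance at most $\varepsilon'$ stay within $\varepsilon$ during $[0,s]$. Cover $A$ by $R_0$ sets of diameter at most $\varepsilon'$. By induction, $A$ is a union of at most $R_0R^n$ sets whose images under $Q^{js}$, $0\le j\le n$, all have diameter at most $\varepsilon'$. Each of these sets contains at most one point of an $(ns,\varepsilon)$-separated set. ∎

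**Theorem 6.2.** *Suppose that there are $s>0$, $k\in[0,1)$ and a compact linear operator $\Lambda$ on $H$ such that*
$$\|Q^sx-Q^sy\|\le k\|x-y\|+\|\Lambda(x-y)\|+\|\Lambda(Q^sx-Q^sy)\|\qquad(x,y\in C).$$
*Then $VI(f,D)$ has a solution in $C$.*

*Proof.* Since $\Lambda(C)$ is totally bounded, $C$ splits into finitely many pieces on which the last two terms are as small as we wish. Hence $Q^s|_C$ is an $\alpha$-$k$-set contraction.

Cover $\Lambda(B_{e^{Ls}}(0))$ by $M$ sets of diameter at most $(1-k)/2$. Let $B\subseteq A$ have diameter at most $\varepsilon$. Both $B$ and $Q^s(B)$ lie in balls of radius $e^{Ls}\varepsilon$. So $B$ splits into at most $M^2$ pieces on which each of the last two terms is at most $(1-k)\varepsilon/2$. The image of each piece has diameter at most $\varepsilon$. Lemma 6.1 and Corollary 5.2 finish the proof. ∎

The last result concerns sets defined by finitely many linear functionals, for instance finite intersections of half-spaces.

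**Theorem 6.3.** *Let $H=V\oplus W$ be an orthogonal sum with $\dim V<\infty$, and let $D=D_0+W$, where $D_0\subseteq V$ is closed and convex. Suppose that $f$ is of class $C^1$ on an open set containing $D$, and that $D_\infty=D$. If, for one $T_0>0$, the mapping $Q^{T_0}:D\to D$ is an $\alpha$-$k$-set contraction or a $\beta$-$k$-set contraction with $k<1$, then $VI(f,D)$ has a solution in $C$.*

*Proof.* By Corollary 5.2, it suffices to show that $h(A)<\infty$. Choose a multiple $s$ of $T_0$ such that $\beta(Q^s(B))\le\beta(B)/8$ for all bounded $B\subseteq D$. Let $\Pi$ be the orthogonal projection onto $W$, and let $B_V,B_W$ be the unit balls of $V$ and $W$.

For $x\in A$, let $U_x(t,t')$ be the evolution operator on $W$ of the linear equation $w'=-\Pi f'(Q^tx)w$. It is norm continuous in $(x,t,t')$.

Take $x\in A$ and $y\in D$ with $\|y-x\|\le\varepsilon$, where $\varepsilon$ is small. Write $Q^ty-Q^tx=v(t)+w(t)\in V\oplus W$. By (4.1), this difference has norm at most $M\varepsilon$ on $[0,s]$, with $M$ independent of $x$, $y$ and $\varepsilon$. The normal cones of $D$ lie in $V$, and therefore
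$$w'=-\Pi f'(Q^tx)(w+v)+o(\varepsilon).$$
The error is uniform, because $f'$ is continuous and $A$ is compact. Variation of constants gives
$$Q^sy-Q^sx=U_x(s,0)\Pi(y-x)+v(s)-\int_0^sU_x(s,t)\Pi f'(Q^tx)v(t)\,dt+o(\varepsilon).\tag{6.1}$$
The sum of the two middle terms belongs to $\varepsilon Z$, where
$$Z=MB_V-sM\,\overline{\rm co}\,\{U_x(s,t)\Pi f'(Q^tx)v:x\in A,\ 0\le t\le s,\ v\in B_V\}$$
is a fixed compact set.

Let $y$ range over $x+\varepsilon B_W\subseteq D$ in (6.1). We obtain
$$\varepsilon\,\beta(U_x(s,0)B_W)\le\beta\bigl(Q^s(x+\varepsilon B_W)\bigr)+o(\varepsilon)\le\varepsilon/8+o(\varepsilon).$$
Hence $\beta(U_x(s,0)B_W)\le1/8$. The operators $U_x(s,0)$, $x\in A$, form a norm compact set. Consequently $Z+\bigcup_{x\in A}U_x(s,0)B_W$ can be covered by a finite number $R$ of balls of radius $1/4$.

Finally, let $B\subseteq A$ have small diameter at most $\varepsilon$, and pick $x\in B$. By (6.1), $Q^s(B)$ is covered by $R$ balls of radius $\varepsilon/2$. Lemma 6.1 gives $h(A)<\infty$. ∎

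**Remark 6.4.** Neither theorem assumes monotonicity of $f$ or a condensing property for short times. Theorem 6.3 asks for smoothness of the field only; the semiflow is in general not differentiable, because of the constraints. For these two classes, the periodic point of [7, Theorem 5.2] can thus be taken to be a solution of the variational inequality.

## References

[1] R. Cauty, *Un théorème de Lefschetz–Hopf pour les fonctions à itérées compactes*, J. Reine Angew. Math. **729** (2017), 1–27.

[2] I. Chueshov and I. Lasiecka, *Long-time behavior of second order evolution equations with nonlinear damping*, Mem. Amer. Math. Soc. **195** (2008), no. 912.

[3] M. G. Cojocaru, *Monotonicity and existence of periodic orbits for projected dynamical systems on Hilbert spaces*, Proc. Amer. Math. Soc. **134** (2006), 793–804.

[4] J. Dugundji, *An extension of Tietze's theorem*, Pacific J. Math. **1** (1951), 353–367.

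[5] P. Dupuis and A. Nagurney, *Dynamical systems and variational inequalities*, Ann. Oper. Res. **44** (1993), 9–42.

[6] R. Engelking, *Dimension Theory*, North-Holland, Amsterdam, 1978.

[7] J. García-Falset and O. Muñíz-Pérez, *Projected dynamical systems on Hilbert spaces*, J. Nonlinear Convex Anal. **15** (2014), 325–344.

[8] J. K. Hale and O. Lopes, *Fixed point theorems and dissipative processes*, J. Differential Equations **13** (1973), 391–402.

[9] G. Isac, *Some solvability theorems for nonlinear equations with applications to projected dynamical systems*, Appl. Anal. Discrete Math. **3** (2009), 3–13.

[10] M. Kahle, *Topology of random clique complexes*, Discrete Math. **309** (2009), 1658–1671.

[11] E. Lindenstrauss and B. Weiss, *Mean topological dimension*, Israel J. Math. **115** (2000), 1–24.

[12] J. Mallet-Paret and R. D. Nussbaum, *Asymptotic fixed point theory and the beer barrel theorem*, J. Fixed Point Theory Appl. **4** (2008), 203–245.

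[13] R. D. Nussbaum, *Some asymptotic fixed point theorems*, Trans. Amer. Math. Soc. **171** (1972), 349–375.

[14] B. N. Sadovskii, *A fixed-point principle*, Funct. Anal. Appl. **1** (1967), 151–153.

[15] H. Steinlein, *Borsuk–Ulam Sätze und Abbildungen mit kompakten Iterierten*, Dissertationes Math. **177** (1980).

[16] H. Steinlein, *70 years of asymptotic fixed point theory*, J. Fixed Point Theory Appl. **17** (2015), 3–21.

[17] M. Tsukamoto, M. Tsutaya and M. Yoshinaga, *G-index, topological dynamics and the marker property*, Israel J. Math. **251** (2022), 737–764.

[18] P. P. Zabreiko and M. A. Krasnosel'skii, *Iterations of operators and fixed points*, Dokl. Akad. Nauk SSSR **196** (1971), 1006–1009.
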